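\documentclass[11pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\bW}{\mathbf W}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\argmin}{argmin}

\title[Elastic bodies held at finitely many points]{Linearization of finite elasticity\\ for a body held at finitely many points}
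\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The variational limit of finite elasticity found by Maddalena, Percivale and Tomarelli for pure traction problems contains a strain correction $\frac12\bW^2$, with $\bW$ skew-symmetric, which minimizers are never forced to display. We show that it can be forced by holding a three-dimensional body at finitely many points. Under a load of order $h$ the body moves rigidly by an amount of order $\sqrt h$. The rescaled strains converge strongly in $L^q$, $q<3/2$, to $\frac12\bW^2$ plus the strain of a linear traction problem with point reactions. For an isotropic material held at interior points, the statically indeterminate reactions minimize the sum of the $3/2$ powers of their lengths, whatever the stored energy and the shape of the body. For equilibrated loads, three points restore linear elasticity with no compatibility condition. Deformations preserve orientation and no convexity is assumed.
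\end{abstract}
\maketitle
\tableofcontents
\noindent\textbf{AMS Classification Numbers (2020):} 49J45, 74B20, 74B05, 74G70.

\section{Introduction}

We study the role played in the linearization of elasticity by the functional
\begin{equation}\label{G}
\G(z):=\sum_{i=1}^n\kappa_i\big(-z(x_i)\big)-\LL(z),\qquad z\in\RR .
\end{equation}
Here a hyperelastic body occupies $\Omega\subset\R^3$ and is held at distinct points $x_1,\dots,x_n\in\overline\Omega$, not all on a line, which we call \emph{pins}. The space $\RR$ consists of the infinitesimal rigid displacements $z(x)=\bW x+c$, $\bW^T=-\bW$. Each \emph{pin energy} $\kappa_i$ is positively homogeneous of degree three and is determined by the stored energy $\W$. Finally
\[
\LL(v):=\int_{\partial\Omega}\mathbf f\cdot v\,d\mathcal H^2+\int_\Omega\mathbf g\cdot v\,dx,\qquad \mathbf f\in L^2(\partial\Omega;\R^3),\quad \mathbf g\in L^2(\Omega;\R^3),
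\]
is the work of a dead load. The load is called \emph{equilibrated} if $\LL$ vanishes on $\RR$; we do not assume this.

Our motivation comes from the papers \cite{MPT1,MPT2} of Maddalena, Percivale and Tomarelli on the energies
\[
\F_h(v):=h^{-2}\int_\Omega\W(I+h\nabla v)\,dx-\LL(v),\qquad h\to0_+ .
\]
Set $\E(v)=\sym\nabla v$, $\CC=D^2\W(I)$ and $\mathcal V_0(B)=\frac12\CC B\cdot B$. When part of the boundary is clamped, the variational limit of $\F_h$ is the classical energy $\mathcal E(v)=\int_\Omega\mathcal V_0(\E(v))\,dx-\LL(v)$, by a theorem of Dal Maso, Negri and Percivale \cite{DNP}. When the body is free and the load is equilibrated, the limit found in \cite{MPT1} is
\begin{equation}\label{F}
\F(v)=\min_{\bW^T=-\bW}\int_\Omega\mathcal V_0\big(\E(v)-\tfrac12\bW^2\big)\,dx-\LL(v).
\end{equation}
The correction $\frac12\bW^2$ is the trace left on the linear strain by a rotation of order $\sqrt h$. It makes $\F$ nonlocal, and nonconvex in dimension three \cite{MPT2}. Yet it is never needed to reach the minimum: either $\inf\F=-\infty$, or the minimizers of $\mathcal E$ minimize $\F$. The later analysis of Maor and Mora \cite{MM}, who measure displacements from a rotation that is optimal for the load, does not force it on minimizers either. The gap found by Mainini and Percivale \cite{MP} has a different origin, namely finite rotations.

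So we ask: \emph{is there a way of supporting the body, between clamping it and leaving it free, for which minimizing sequences must display the correction $\frac12\bW^2$? If so, what determines $\bW$?}

The hypotheses of \cite{MPT2} suggest where to look. The coercivity $\W(F)\ge C|F^TF-I|^2$ assumed there is quartic, so displacements of finite energy are continuous and the conditions
\begin{equation}\label{pins}
v(x_1)=\dots=v(x_n)=0
\end{equation}
make sense. Linear elasticity does not see them, because points have zero capacity. Now, dragging a material point over a distance $\ell$ produces strains of order one in a volume $\ell^3$, while the load does work $h\ell$. The two balance at $\ell=\sqrt h$, which is exactly the scale behind \eqref{F}.

We prove that every minimizing sequence $v_h$ of $\F_h$ under \eqref{pins} has a subsequence such that
\begin{equation}\label{intro1}
\sqrt h\,v_h\to z=\bW x+c\ \text{ in }H^1,\qquad
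\E(v_h)\to\E(u)+\tfrac12\bW^2\ \text{ in }L^q,\quad 1\le q<\tfrac32 .
\end{equation}
Here $z$ minimizes $\G$, and $u$ solves the linear traction problem for the load $\LL$ together with the point reactions $r_i=D\kappa_i(-z(x_i))$. The range of $q$ is optimal, and $\bW\ne0$ for instance when the load reduces to a nonzero couple. The $\kappa_i$ are defined through the whole function $\W$ and not only through $\CC$, so large strains enter the limit however small the load is.

For an isotropic material and interior pins the answer is explicit: $\kappa_i(d)=\kappa_0|d|^3$, and the reactions are the unique solution of
\begin{equation}\label{law}
\min\Big\{\sum_{i=1}^n|r_i|^{3/2}\ :\ \LL(\zeta)+\sum_{i=1}^n r_i\cdot\zeta(x_i)=0\quad\forall\,\zeta\in\RR\Big\}.
\end{equation}
They depend only on the pins and on the resultant force and moment of the load. Moreover $\bW\neq0$ if and only if the load has nonzero moment about the centroid of the pins. The classical rule for sharing a load among redundant point supports, which goes back to Euler \cite{Eu}, takes the reactions proportional to a rigid displacement and so has exponent $2$ in place of $3/2$. Unlike that rule, \eqref{law} violates superposition (Example \ref{square}).

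The main obstacle is the constraint $\det\nabla y>0$ on the deformation $y=\id+hv$. In problems with small constrained regions one usually cuts off the optimal profiles and joins them, as in \cite{AB}, but a cut-off may destroy the sign of the Jacobian. We \emph{compose} the profiles instead, after translating each of them by a small vector selected by averaging. The use of a generic translation to control a composition is borrowed from the projection method of \cite{HKL}. A second difficulty is that the elastic energy is of order $h^{3/2}$, whereas the strains in \eqref{intro1} live at order $h^2$. We reach them through Ball's outer variations \cite{Ba}, which were used to pass to the limit in plate theory in \cite{MS}, together with Lipschitz truncation \cite{AF} and duality.

In Section \ref{S2} we define the pin energies and establish their structure. In Section \ref{S3} we prove that $\G$ is the variational limit of $\sqrt h\,\F_h$ (Theorem \ref{gamma}), and we observe that the effect is absent in dimension two. Section \ref{S4} contains the proofs of \eqref{intro1} and \eqref{law} (Theorems \ref{main} and \ref{iso}). There we also show that, in the presence of pins, the convergence obtained in \cite[Theorem 4.1]{MPT2} holds for every minimizing sequence and every equilibrated load (Theorem \ref{equil}). This includes uniform compression, for which $\inf\F=-\infty$.

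Among related contributions, the closest is the derivation of the Flamant solution by Engl, Plucinsky and Tobasco \cite{EPT}. It concerns one concentrated force in dimension two, where the leading energy is logarithmic and is determined by $\CC$ alone. Simmonds and Warne \cite{SW} studied a point force on a nonlinear half-space by formal asymptotics. Constraints on many small regions are homogenized in \cite{BNV}. In \cite{MOP} the linear traction problem is recovered from local minimizers with zero mean curl.

\section{Structural properties of the pin energies}\label{S2}

Throughout, $\Omega\subset\R^3$ is a bounded connected open set with $C^2$ boundary. We write $\nu_i$ for the outer unit normal at $x_i$ if $x_i\in\partial\Omega$, and set $\nu_i=0$ if $x_i\in\Omega$. We fix $\chi\in C_c^\infty(B_1;[0,1])$ with $\chi=1$ on $B_{1/2}$. A \emph{rigid motion} is a map $x\mapsto Rx+c$ with $R\in SO(3)$.

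The material is homogeneous. We assume that $\W=+\infty$ on $\{\det F\le0\}$, that $\W$ is finite and $C^2$ on $\{\det F>0\}$, and that there are $p>3$ and $c,C>0$ such that, for all $F,G$ with positive determinant, all $R\in SO(3)$ and all matrices $A$,
\begin{gather}
\W(RF)=\W(F),\qquad \W(I)=0,\label{W1}\\
\W(F)\ge c\,\big(\dist^2(F,SO(3))+\dist^p(F,SO(3))\big),\label{W2}\\
\W(FG)\le C\,(1+\W(F))(1+\W(G)),\label{W3}\\
\begin{gathered}
|D\W(F)F^T|+|F^TD\W(F)|\le C(1+\W(F)),\\
|D^2\W(F)[AF,AF]|\le C(1+\W(F))|A|^2 .
\end{gathered}\label{W4}
\end{gather}
The coercivity condition of \cite{MPT2} gives \eqref{W2} with $p=4$, and \eqref{W4} is of the type considered in \cite{Ba}. All the assumptions hold for the Green--Saint Venant energy of \cite{MPT2},
\[
\W(F)=\mu|F^TF-I|^2+\tfrac\lambda2|\mathrm{Tr}(F^TF-I)|^2\quad\text{if }\det F>0\qquad(\lambda,\mu>0),
\]
since this is a quartic polynomial with $1+\W\simeq1+|F|^4$. They still hold after adding the barrier $(\det F)^{-a}+a\det F-1-a$, $a>0$. We set
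\[
T(F):=D\W(F)F^T,\qquad \Phi(F):=\W(F)+|F-I|^2,\qquad \I(y,D):=\int_D\W(\nabla y)\,dx .
\]
Maps in $W^{1,p}$ are identified with their continuous representatives.

\begin{lemma}\label{alg}
For $\det F>0$, $\det G>0$, $|A|\le\frac12$ and $0<\eta<1$,
\begin{gather}
|\W((I+A)F)-\W(F)-T(F)\cdot A|\le C(1+\W(F))|A|^2,\label{a1}\\
\W\big((I+A)^{-1}F(I+A)\big)\le\W(F)+C|A|\,\Phi(F),\label{a2}\\
\max\{\W(FG),\W(GF)\}\le(1+\eta)\W(F)+C_\eta(1+\W(F))\,\Phi(G).\label{a3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{W3}, multiplying $F$ on either side by $(I+tA)^{\pm1}$, $0\le t\le1$, increases $1+\W(F)$ at most by a fixed factor. Hence Taylor's formula in $t$ and \eqref{W4} give \eqref{a1}. They also show that each such multiplication changes $\W(F)$ by at most
\begin{equation}\label{lip}
C|A|(1+\W(F)).
\end{equation}
This proves \eqref{a2} when $|F-I|$ exceeds a fixed small constant. Otherwise the conjugation moves $F$ by at most $C|A||F-I|$, inside a ball where $|D\W|\le C|F-I|$, and \eqref{a2} follows again.

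For \eqref{a3}, let $\delta>0$ be small in terms of $\eta$. If $|G-I|\ge\delta$, use \eqref{W3}. If $|G-I|<\delta$ and $\W(F)$ exceeds a fixed small constant, use \eqref{lip}. In the remaining case $F$ is close to $SO(3)$, so $|D\W(F)|\le C\W(F)^{1/2}$. The left-hand side is then at most $\W(F)+C\W(F)^{1/2}|G-I|+C|G-I|^2$, and Young's inequality concludes.
\end{proof}

Let $D$ be a bounded connected Lipschitz open set and $y\in W^{1,p}(D;\R^3)$. Choose $R\in SO(3)$ minimizing $\|\nabla y-R\|_{L^2(D)}$, and $c$ such that $m(x)=Rx+c$ has the same mean as $y$. We call $m$ the \emph{rigid part} of $y$ on $D$. By minimality, $R^T\int_D\nabla y$ is symmetric. The rigidity theorem \cite[Theorem 3.1]{FJM} states that $\|\nabla y-R\|_{L^2(D)}\le C_D\|\dist(\nabla y,SO(3))\|_{L^2(D)}$.

\begin{lemma}\label{rig}
With $E=\I(y,D)$ and a constant depending only on $D$ and \eqref{W2},
\[
\|y-m\|_{H^1}^2+\|\nabla y-R\|_{L^p}^p\le CE,\qquad \|y-m\|_{L^\infty}\le CE^{1/3}.
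\]
Moreover, as $\eps\to0$,
\begin{equation}\label{osc}
E=O(\eps^3),\quad x,x'\in\overline D,\quad|x-x'|=o(\eps)\quad\Longrightarrow\quad|y(x)-y(x')|=o(\eps).
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from rigidity, Poincar\'e's inequality and $|F-R|^p\le C(|F-R|^2+\W(F))$. For $w=y-m$, Morrey's inequality then gives
\[
|w(x)-w(x')|\le C|x-x'|^{1-3/p}E^{1/p}.
\]
This implies \eqref{osc}, and also the $L^\infty$ bound when $E\ge1$, since $w$ has mean zero. If $0<E<1$, average over $x'\in D\cap B_t(x)$ and use $\|w\|_{L^6}\le CE^{1/2}$ to get $|w(x)|\le C(t^{-1/2}E^{1/2}+t^{1-3/p}E^{1/p})$. Take $t=E^{1/3}$.
\end{proof}

\begin{definition}
Let $K_i=\R^3$ if $x_i\in\Omega$, let $K_i=\{\xi\cdot\nu_i<0\}$ if $x_i\in\partial\Omega$, and put $K_i^\rho=K_i\cap B_\rho$. For $d\in\R^3$ and $\rho,M>0$ set
\[
\kappa_i^{\rho,M}(d):=\inf\Big\{\int_{K_i^\rho}\W(I+\nabla U)\,d\xi\ :\ U\in W^{1,p}(K_i^\rho;\R^3),\ U(0)=d,\ \|U\|_{L^6}\le M\Big\}.
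\]
This is nondecreasing in $\rho$, by restriction, and nonincreasing in $M$. The \emph{pin energy} is
\[
\kappa_i(d):=\inf_{M>0}\ \sup_{\rho>0}\ \kappa_i^{\rho,M}(d).
\]
\end{definition}

The $L^6$ bound keeps the material at rest at infinity. We work on bounded sets because the energy need not be weakly lower semicontinuous. Almost optimal profiles will be described by the following notion, in which either $D=\Omega$ and $S$ is a set of pins, or $D=K_i^L$ and $S=\{0\}$. In both cases $D_r:=\{x\in D:\dist(x,S)>r\}$ is connected and Lipschitz for small $r$. We write
\[
e_y:=\Phi(\nabla y)+|y-\id|^2 .
\]

\begin{definition}
A family $y=y_\eps\in W^{1,p}(D;\R^3)$, $\eps\to0_+$, is \emph{concentrated at $S$} if $\I(y,D)=O(\eps^3)$ and $\int_{D_r}e_y=o(\eps^3)$ for each $r>0$.
\end{definition}

\begin{lemma}\label{conc}
If $y$ is concentrated at $S$, its rigid part on $D$ is $\id+O(\eps^{3/2})$, and
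\[
\int_De_y=O(\eps^3),\qquad \|y-\id\|_{L^\infty}=O(\eps).
\]
Moreover there is $\theta=\theta_\eps\to0$ such that
\begin{equation}\label{theta}
\sup_{D_\theta}|y-\id|\le\theta\eps,\qquad\int_{D_\theta}e_y\le\theta\eps^3,\qquad\int_D|y-\id|^2\le\theta\eps^3 .
\end{equation}
These inequalities persist if $\theta$ is increased.
\end{lemma}

\begin{proof}
In $L^2(D_r)$ the map $y$ is within $O(\eps^{3/2})$ both of its rigid part on $D$ and of $\id$. With Lemma \ref{rig} this gives the first three assertions. In the same way the rigid part on $D_r$ is $\id+o(\eps^{3/2})$, so $\sup_{D_r}|y-\id|=o(\eps)$. Also $\int_{D\setminus D_r}|y-\id|^2\le Cr^2\|y-\id\|_{L^6}^2\le Cr^2\eps^3$. Now let $r$ tend to zero slowly with $\eps$.
\end{proof}

\begin{proposition}\label{kappa}
\leavevmode
\begin{itemize}
\item[(i)] $\kappa_i(td)=t^3\kappa_i(d)$ for $t\ge0$, and $c|d|^3\le\kappa_i(d)\le C|d|^3$ with $c,C>0$ depending only on $\W$.
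\item[(ii)] If $\W$ is isotropic, that is $\W(FR)=\W(F)$ for all $R\in SO(3)$, and $x_i\in\Omega$, then $\kappa_i(d)=\kappa_0|d|^3$ with $\kappa_0>0$ depending only on $\W$.
\item[(iii)] Given $d\in\R^3$ and $L,\eta>0$, there is a family $Y$ on $K_i^L$, concentrated at $\{0\}$, with
\[
Y(0)=\eps d+o(\eps),\qquad\limsup_{\eps\to0}\eps^{-3}\I(Y,K_i^L)\le\kappa_i(d)+\eta .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Clearly $\kappa_i(0)=0$. Replacing $U$ by $tU(\cdot/t)$ multiplies $d$, $\rho$, the $L^6$ norm and the energy by $t$, $t$, $t^{3/2}$ and $t^3$ respectively. This gives homogeneity. The upper bound follows by testing with $U=d\chi(\cdot/\ell)$, $\ell=2|d|\|\nabla\chi\|_\infty$.

For (iii), choose $M$ with $\tau:=\sup_\rho\kappa_i^{\rho,M}(d)\le\kappa_i(d)+\eta$. Let $U_\eps$ be admissible for $\kappa_i^{L/\eps,M}(d)$ with energy at most $\tau+\eps$, and put $Y^0(x)=x+\eps U_\eps(x/\eps)$ on $D=K_i^L$. Then $\|Y^0-\id\|_{L^6}\le M\eps^{3/2}$. Restrictions of $U_\eps$ are admissible, so for $0<r\le L/2$
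\[
\I(Y^0,D_r)\le\eps^3\big(\tau+\eps-\kappa_i^{r/\eps,M}(d)\big)=o(\eps^3).
\]
Hence the rigid part $m_r$ of $Y^0$ on $D_r$ satisfies $\|Y^0-m_r\|_{H^1(D_r)}=o(\eps^{3/2})$. Comparing on $D_{L/2}$, we get $m_r-m_{L/2}=o(\eps^{3/2})$ and $m_{L/2}-\id=O(\eps^{3/2})$. Therefore $Y=m_{L/2}^{-1}\circ Y^0$ has the required properties.

Lemmas \ref{rig} and \ref{conc}, applied to this family with $L=1$, give $|d|\le C(\kappa_i(d)+\eta)^{1/3}$. This completes (i). Under the assumptions of (ii), the substitution $U\mapsto RU(R^T\cdot)$ shows that $\kappa_i(Rd)=\kappa_i(d)$, so (ii) follows from (i).
\end{proof}

\section{Variational convergence results}\label{S3}

From now on $h$ runs through a sequence tending to $0_+$, and
\[
\eps:=\sqrt h,\qquad \I(y):=\I(y,\Omega),\qquad \A:=\{v\in W^{1,p}(\Omega;\R^3):v(x_1)=\dots=v(x_n)=0\}.
\]
For $y=\id+hv$ we have $\sqrt h\,\F_h(v)=\eps^{-3}\I(y)-\LL(\eps v)$. As in \cite{MPT2}, we call $v_h\in\A$ a \emph{minimizing sequence} if $\F_h(v_h)-\inf_\A\F_h\to0$. The next two lemmas show that the energies of different pins add up.

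\begin{lemma}\label{lower}
Let $y=y_\eps\in W^{1,p}(\Omega;\R^3)$ satisfy $\|y-\id\|_{L^6}\le M\eps^{3/2}$ and $y(x_i)=x_i+\eps d_i+o(\eps)$ for all $i$. Then $\liminf\eps^{-3}\I(y)\ge\sum_i\kappa_i(d_i)$.
\end{lemma}

\begin{proof}
We may assume $\I(y)=O(\eps^3)$. Fix $\rho$ and let $x_i'=x_i-\eps^{3/2}\nu_i$. Since $\partial\Omega$ is $C^2$, the sets $x_i'+\eps K_i^\rho$ are disjoint and contained in $\Omega$ for small $\eps$. The maps $U_i(\xi)=\eps^{-1}(y-\id)(x_i'+\eps\xi)$ satisfy $\|U_i\|_{L^6(K_i^\rho)}\le M$, and $U_i(0)\to d_i$ by \eqref{osc}. So $U_i+d_i-U_i(0)$ is eventually admissible for $\kappa_i^{\rho,M+1}(d_i)$. This gives $\liminf\eps^{-3}\I(y)\ge\sum_i\kappa_i^{\rho,M+1}(d_i)$. Let $\rho\to\infty$.
\end{proof}

\begin{lemma}\label{upper}
Given $d_1,\dots,d_n\in\R^3$ and $\eta_0>0$, there is a family $y$ on $\Omega$, concentrated at the pins, such that $y(x_i)=x_i+\eps d_i+o(\eps)$ for all $i$ and
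\[
\limsup\eps^{-3}\I(y)\le\sum_i\big(\kappa_i(d_i)+\eta_0\big).
\]
\end{lemma}

\begin{proof}
We add one pin at a time, starting from $y=\id$. Suppose that $y$ has the stated properties for the set $S=\{x_1,\dots,x_{i-1}\}$.

\emph{Step 1: the composition.} We need a smooth orientation preserving diffeomorphism $\Theta$, defined near $\overline\Omega$, such that
\[
\Theta(x_i)=0,\qquad\nabla\Theta(x_i)=I,\qquad\Theta(\overline\Omega\setminus\{x_i\})\subset K_i .
\]
If $x_i\in\Omega$, take $\Theta(x)=x-x_i$. Otherwise let $J$ be the inversion in the boundary of a ball that touches $\overline\Omega$ from outside only at $x_i$. It maps $\overline\Omega$ into the closure of that ball, and $\nabla J(x_i)=I-2\nu_i\otimes\nu_i$. So we can take $\Theta=(I-2\nu_i\otimes\nu_i)(J-x_i)$.

Fix $L$ with $\Theta(\overline\Omega)\subset B_{L/2}$, write $K=K_i^L$, and let $Y=\id+w$ be given by Proposition \ref{kappa}(iii) for $d_i$ and $\eta_0$. Choose $\theta\to0$, $\theta\ge\eps$, such that \eqref{theta} holds for both $y$ and $Y$. Set
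\[
\delta=\theta^{1/4},\qquad Q=B_{\delta\eps}(-2\delta\eps\nu_i),\qquad\Omega'=\Omega\cap B_\delta(x_i),\qquad\Omega''=\Omega\setminus\Omega' .
\]
For $a\in Q$ define
\[
\xi_a:=\Theta\circ y+a,\qquad y_a:=\Theta^{-1}\circ(\Theta\circ y+w\circ\xi_a).
\]
We have $|\Theta\circ y-\Theta|\le C\eps$ on $\overline\Omega$, and $|\Theta\circ y-\Theta|\le C\delta^4\eps$ on a fixed neighbourhood of $x_i$. For a boundary pin, $a\cdot\nu_i\le-\delta\eps$, while $\Theta\cdot\nu_i\le-c<0$ outside that neighbourhood. So in all cases $\xi_a(\overline\Omega)\subset K$ for small $\eps$. Since $|w|\le C\eps$, the map $y_a$ is well defined, and
\begin{equation}\label{close}
|y_a-y|\le C|w\circ\xi_a|\ \text{ on }\overline\Omega,\qquad|\xi_a|\ge c\delta>\theta\ \text{ on }\overline{\Omega''}.
\end{equation}
By \eqref{theta}, $y_a=y+o(\eps)$ on $S$. Also $\xi_a(x_i)=o(\eps)$, so \eqref{osc} gives $w(\xi_a(x_i))=\eps d_i+o(\eps)$ and $y_a(x_i)=x_i+\eps d_i+o(\eps)$. Thus $y_a$ has the right values at $x_1,\dots,x_i$, for any choice of $a=a_\eps\in Q$.

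Next let $w_k$ be smooth maps converging to $w$ in $W^{1,p}(K)$. By Fubini's theorem,
\[
\int_Q\int_\Omega|(\nabla w_k-\nabla w)\circ\xi_a|^p\,|\nabla(\Theta\circ y)|^p\,dx\,da\le\|\nabla w_k-\nabla w\|_{L^p}^p\|\nabla(\Theta\circ y)\|_{L^p}^p\to0 .
\]
Hence, for almost every $a$, $y_a\in W^{1,p}$ and the chain rule holds:
\[
\nabla y_a=H\nabla y,\qquad H=A^{-1}FB,\qquad F=\nabla Y(\xi_a),\quad A=\nabla\Theta(y_a),\quad B=\nabla\Theta(y).
\]

\emph{Step 2: pointwise bounds.} Put $f_a=e_Y\circ\xi_a$ and $w_a=w\circ\xi_a$. The matrices $A,B$ stay in a compact subset of $\{\det>0\}$, and $|A^{-1}B-I|\le C|w_a|$. Thus $|H-I|^2\le Cf_a$. Using Taylor's formula where $f_a$ is small, and \eqref{W3} elsewhere, we get $\Phi(H)\le Cf_a$. Let $0<\eta<1$. From \eqref{a3} and \eqref{close},
\begin{equation}\label{far}
\W(\nabla y_a)\le(1+\eta)\W(\nabla y)+C_\eta(1+e_y)f_a,\qquad e_{y_a}\le Ce_y+C(1+e_y)f_a .
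\end{equation}
On $\Omega'$ we have $|B-I|\le C\delta$. Write $H=(A^{-1}B)(B^{-1}FB)$ and use \eqref{a2}, \eqref{a3} and $|w_a|^2\le C\delta$. This gives $\W(H)\le(1+\eta)\W(F)+C_\eta(\delta f_a+|w_a|^2)$. One more application of \eqref{a3} yields
\begin{equation}\label{near}
\W(\nabla y_a)\le(1+\eta)^2\W(F)+C_\eta\big(\delta f_a+|w_a|^2+(1+f_a)e_y\big)\qquad\text{on }\Omega'.
\end{equation}
We collect the errors in
\[
X(a):=\int_{\Omega''}(1+e_y)f_a\,dx+\int_{\Omega'}\big(\delta f_a+|w_a|^2+(1+f_a)e_y\big)\,dx .
\]

\emph{Step 3: the choice of $a$.} Let $\langle\cdot\rangle$ denote the average over $a\in Q$. For every Borel function $\omega\ge0$ on $K$ and every $x\in\Omega$,
\begin{equation}\label{av}
\begin{gathered}
\langle\omega(\xi_a(x))\rangle\le\frac C{(\delta\eps)^3}\int_K\omega,\qquad
\Big\langle\int_\Omega\omega\circ\xi_a\Big\rangle\le\frac C{\delta^3}\int_K\omega,\\
\Big\langle\int_{\Omega'}\omega\circ\xi_a\Big\rangle\le(1+C\delta)\int_K\omega .
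\end{gathered}
\end{equation}
The first inequality is immediate. In the other two, Fubini's theorem gives $\omega(\xi)$ the weight $|Q|^{-1}|\{x:\Theta(y(x))\in\xi-Q\}|$. For $x\in\Omega$, this set is mapped by $\Theta$ into a ball of radius $C\eps$. For $x\in\Omega'$, it is mapped into a ball of radius $\delta\eps(1+C\delta^3)$, and $\det\nabla\Theta\ge1-C\delta$ there. This proves \eqref{av}.

By Lemma \ref{conc}, the integrals $\int_\Omega e_y$ and $\int_Ke_Y$ are $O(\eps^3)$. By \eqref{theta}, each of $\int_{\Omega'}e_y$, $\int_{K\setminus B_\theta}e_Y$ and $\int_K|w|^2$ is at most $\delta^4\eps^3$. On $\Omega''$ only the values of $e_Y$ outside $B_\theta$ occur, by \eqref{close}. So \eqref{av} gives $\langle X\rangle\le C\delta\eps^3$. We can therefore choose $a$ for which the chain rule holds and
\[
\int_{\Omega'}\W(\nabla Y(\xi_a))\,dx+\delta^{-1/2}X(a)\le\I(Y,K)+C\delta^{1/2}\eps^3 .
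\]
In particular $X(a)=o(\eps^3)$. The choice of $a$ does not depend on $\eta$. Integrating \eqref{far} over $\Omega''$ and \eqref{near} over $\Omega'$, and then letting $\eta\to0$, we find
\[
\I(y_a)\le\I(y)+\I(Y,K)+o(\eps^3).
\]
By the second inequality in \eqref{far}, $y_a$ is concentrated at $S\cup\{x_i\}$. This completes the induction.
\end{proof}

To move a single pin we use $\chi_i(x):=\chi((x-x_i)/\eps)$. Suppose that
\begin{equation}\label{apriori}
\I(y)=O(\eps^3),\qquad\|y-\id\|_{L^\infty}=O(\eps).
\end{equation}
Then $\chi_i\circ y$ and $\nabla\chi_i(y)$ vanish outside $B_{C\eps}(x_i)$, and
\begin{equation}\label{core}
\int_{\Omega\cap B_{C\eps}(x_i)}(1+\W(\nabla y))\,dx\le C\eps^3 .
\end{equation}
By \eqref{W4} the vectors
\begin{equation}\label{react}
r_i[y]:=\frac1h\int_\Omega T(\nabla y)\,\nabla\chi_i(y)\,dx
\end{equation}
are therefore bounded. By \eqref{a1}, for $b\in\R^3$ with $|b|\|\nabla\chi\|_\infty\le\frac12$,
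\begin{equation}\label{move}
\I(y+\eps b\,\chi_i\circ y)\le\I(y)+\eps^3\big(r_i[y]\cdot b+C|b|^2\big).
\end{equation}

\begin{theorem}\label{gamma}
Assume \eqref{W1}--\eqref{W4}.
\begin{itemize}
\item[(i)] If $v_h\in\A$ and $\sqrt h\,\F_h(v_h)\le C$, then $y_h=\id+hv_h$ satisfies \eqref{apriori} and $\sqrt h\,v_h$ is precompact in $H^1$. If $\sqrt h\,v_h\to z$, then $z\in\RR$, the rigid parts $m_h$ of $y_h$ satisfy $(m_h-\id)/\sqrt h\to z$, and $\liminf\sqrt h\,\F_h(v_h)\ge\G(z)$.
\item[(ii)] For every $z\in\RR$ there are $v_h\in\A$ with $\sqrt h\,v_h\to z$ in $H^1$ and $\sqrt h\,\F_h(v_h)\to\G(z)$.
\item[(iii)] Minimizing sequences exist, and $\sqrt h\,\inf_\A\F_h\to\min_\RR\G$. If $v_h$ is a minimizing sequence and $\sqrt h\,v_h\to z$, then $z\in\argmin\G$ and $\eps^{-3}\I(y_h)\to\sum_i\kappa_i(-z(x_i))$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $v\in\A$, $y=\id+hv$, $E=\I(y)$, and let $m(x)=Rx+c$ be the rigid part of $y$. By Lemma \ref{rig}, $|m(x_i)-x_i|\le CE^{1/3}$. The pins are not collinear, so $R$ moves two fixed independent vectors, and hence also their vector product, by at most $CE^{1/3}$. Thus
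\begin{equation}\label{small}
|R-I|+|c|+\|y-\id\|_{L^\infty}\le CE^{1/3}.
\end{equation}
Consequently $\sqrt h\,\F_h(v)\ge t^3-Ct$ with $t=E^{1/3}/\eps$. This shows that $\inf_\A\F_h$ is finite, and that \eqref{apriori} holds in (i).

In (i) the affine maps $(m_h-\id)/\eps$ are then bounded, and $\|y_h-m_h\|_{H^1}=O(\eps^{3/2})$. This gives precompactness. Every limit $z$ belongs to $\RR$, because
\begin{equation}\label{rot}
\sym(R-I)=-\tfrac12(R-I)^T(R-I)\qquad\forall\,R\in SO(3).
\end{equation}
The maps $m_h^{-1}\circ y_h$ have the same energy as $y_h$ and satisfy the hypotheses of Lemma \ref{lower} with $d_i=-z(x_i)$. This proves (i).

For (ii), let $z=\bW x+c$ and take $y$ from Lemma \ref{upper} with $d_i=-z(x_i)$. The map $\tilde y=e^{\eps\bW}y+\eps c$ has the same energy and satisfies \eqref{apriori}. Moreover $(\tilde y-\id)/\eps\to z$ in $H^1$, and $b_i:=(x_i-\tilde y(x_i))/\eps\to0$. For small $\eps$ the map
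\[
y_h=\tilde y+\eps\sum_ib_i\,\chi_i\circ\tilde y
\]
fixes all the pins. The corrections have disjoint supports, so $\I(y_h)\le\I(y)+o(\eps^3)$ by \eqref{move}. They are $o(\eps)$ in $H^1$ by \eqref{core}. Hence $v_h=(y_h-\id)/h$ satisfies $\eps v_h\to z$ and $\limsup\sqrt h\,\F_h(v_h)\le\G(z)+n\eta_0$. A diagonal argument in $\eta_0$, together with (i), gives (ii). Finally, (iii) follows from (i) and (ii).
\end{proof}

\begin{remark}
Larger supports suppress the rotation. Suppose that the $v_h$ in (i) vanish on a set $\Sigma\subset\overline\Omega$ containing the pins. Applying (i) to finite subsets of $\Sigma$ and using Proposition \ref{kappa}(i), we get $\sum_{x\in\Sigma}|z(x)|^3<\infty$. Hence $z=0$ as soon as $\Sigma$ has three accumulation points not on a line.
\end{remark}

\begin{remark}
The effect is absent for a plane body with at least two pins. Fix $2<t<3$. The bounds on $\nabla y-R$ in $L^2$ and $L^p$ give $\|\nabla y-R\|_{L^t}^t\le CE$, and in the plane $W^{1,t}\subset L^\infty$. So \eqref{small} holds with $E^{1/t}$ in place of $E^{1/3}$. Along a minimizing sequence $E\le ChE^{1/t}+h^2$, whence $E^{1/t}=o(\sqrt h)$. Thus $\sqrt h\,v_h\to0$ in $H^1$ for every load.
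\end{remark}

\section{Strong convergence of minimizing sequences and the law of reactions}\label{S4}

In this section we identify the limit of the strains. Let $\PP$ be the $L^2$-orthogonal projection onto $\RR$, extended to $L^1$. Let $1<q<\frac32$, and let $s>3$ be the conjugate exponent.

We use the $W^{1,s}$ estimate for the linear traction problem, which holds in $C^1$ domains \cite[Section 6]{Sh}. It states that if $P\in L^s(\Omega)$ is a symmetric matrix field and $\varphi\in H^1$ satisfies $\PP\varphi=0$ and $\int_\Omega\CC\E(\varphi)\cdot\E(w)=\int_\Omega P\cdot\E(w)$ for all $w\in H^1$, then $\|\varphi\|_{W^{1,s}}\le C\|P\|_{L^s}$. By duality,
\begin{equation}\label{dual}
\|\E(w)\|_{L^q}\le C\sup\Big\{\int_\Omega\CC\E(w)\cdot\E(\varphi)\,dx:\ \|\varphi\|_{W^{1,s}}\le1\Big\}\qquad\forall\,w\in W^{1,q}(\Omega;\R^3).
\end{equation}
In particular, given $r_1,\dots,r_n\in\R^3$, the problem
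\begin{equation}\label{lin}
u\in W^{1,q},\qquad\int_\Omega\CC\E(u)\cdot\E(\varphi)\,dx=\LL(\varphi)+\sum_ir_i\cdot\varphi(x_i)\qquad\forall\,\varphi\in W^{1,s}(\Omega;\R^3)
\end{equation}
has at most one solution modulo $\RR$.

\begin{theorem}\label{main}
Assume \eqref{W1}--\eqref{W4} and let $v_h$ be a minimizing sequence. Pass to a subsequence such that $\sqrt h\,v_h\to z=\bW x+c\in\argmin\G$, as Theorem \ref{gamma} allows. Then:
\begin{itemize}
\item[(i)] each $\kappa_i$ is differentiable at $d_i=-z(x_i)$, and the vectors $r_i=D\kappa_i(d_i)$ balance the load:
\begin{equation}\label{bal}
\LL(\zeta)+\sum_ir_i\cdot\zeta(x_i)=0\qquad\forall\,\zeta\in\RR;
\end{equation}
\item[(ii)] problem \eqref{lin} has a solution $u$, and for every $1\le q<\frac32$
\[
v_h-\PP v_h\ \to\ v_0-\PP v_0\quad\text{strongly in }W^{1,q}(\Omega;\R^3),\qquad v_0:=u+\tfrac12\bW^2x .
\]
\end{itemize}
\end{theorem}

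\begin{proof}
We write $y=\id+hv_h$ and $m(x)=Rx+c_h$ for its rigid part, omitting the index $h$ on $y$, $m$ and $R$. Recall that \eqref{apriori} holds.

\emph{Step 1: the reactions.} Let $(r_i)$ be a cluster point of the bounded vectors $(r_i[y])$ in \eqref{react}. For small $b$, the maps $m^{-1}\circ(y+\eps b\,\chi_i\circ y)$ satisfy the hypotheses of Lemma \ref{lower}, with $d_i$ replaced by $d_i+b$ and the other $d_j$ unchanged. Comparing with \eqref{move} and Theorem \ref{gamma}(iii), we obtain
\[
\Delta_i(b):=\kappa_i(d_i+b)-\kappa_i(d_i)-r_i\cdot b\le C|b|^2 .
\]
Since $z$ minimizes $\G$, for all $\zeta\in\RR$
\[
0\le\G(z-\zeta)-\G(z)=\LL(\zeta)+\sum_ir_i\cdot\zeta(x_i)+\sum_i\Delta_i(\zeta(x_i)).
\]
Replacing $\zeta$ by $t\zeta$ and letting $t\to0_\pm$ gives \eqref{bal}. Taking $\zeta\equiv b$ then gives $\sum_i\Delta_i(b)\ge0$, so $|\Delta_i(b)|\le C|b|^2$ for each $i$. This proves (i). It also identifies the cluster point, so $r_i[y]\to r_i$.

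\emph{Step 2: outer variations.} Let $\psi:\R^3\to\R^3$ be Lipschitz. The map $y$ is differentiable almost everywhere with $\det\nabla y>0$. By the area formula, preimages of null sets are null. Hence $\nabla(\psi\circ y)=\nabla\psi(y)\nabla y$ almost everywhere. Set
\[
\Lambda(\psi)=\frac1h\int_\Omega T(\nabla y)\cdot\nabla\psi(y)\,dx-\LL(\psi\circ y),\qquad N(\psi)=\int_\Omega(1+\W(\nabla y))|\nabla\psi(y)|^2dx .
\]
Choose $\sigma=\sigma_h\to0_+$ with $\F_h(v_h)\le\inf_\A\F_h+\sigma^2$. If $\psi$ vanishes at the pins and $h\|\nabla\psi\|_\infty\le1$, then $v_h\pm\sigma\,\psi\circ y\in\A$, and \eqref{a1} gives $-\sigma^2\le\pm\sigma\Lambda(\psi)+C\sigma^2N(\psi)$. Thus
\[
|\Lambda(\psi)|\le C\sigma(1+N(\psi)).
\]
For general $\psi$ we apply this to $\psi-\sum_i\psi(x_i)\chi_i$. By \eqref{core}, $N(b\chi_i)\le C\eps|b|^2$. Also $\Lambda(b\chi_i)=r_i\cdot b+o(1)|b|$, because $\chi_i\circ y$ is bounded and supported in $B_{C\eps}(x_i)$. We conclude that
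\begin{equation}\label{EL}
\Lambda(\psi)=\sum_ir_i\cdot\psi(x_i)+o(1),
\end{equation}
uniformly over all $\psi$ for which $\sum_i|\psi(x_i)|+\eps\|\nabla\psi\|_\infty+N(\psi)$ is below a given constant.

\emph{Step 3: test functions.} Put $u_h:=h^{-1}R^T(y-m)$, so that $\nabla y=R(I+h\nabla u_h)$. By Lemma \ref{rig},
\begin{equation}\label{uh}
\|hu_h\|_{H^1}\le C\eps^{3/2},\qquad\text{that is,}\qquad\|u_h\|_{H^1}\le C\eps^{-1/2}.
\end{equation}
It suffices to treat $1<q<\frac32$. Let $\alpha=1-3/s>0$ and $\|\varphi\|_{W^{1,s}(\Omega)}\le1$. Extend $\varphi$ and $u_h$ to $\R^3$ with comparable norms. Let $\mathcal M$ be the Hardy--Littlewood maximal operator, fix a small $\beta>0$, and set
\[
Z=\{x\in\Omega:\ \mathcal M(h|\nabla u_h|)(x)\le\beta,\quad \mathcal M(|\nabla\varphi|)(x)\le\eps^{-3/s}\}.
\]
By the maximal theorem and \eqref{uh}, $|\Omega\setminus Z|\le C_\beta\eps^3$. Hence
\begin{equation}\label{bad}
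\int_{\Omega\setminus Z}(1+\W(\nabla y))\,dx\le C_\beta\eps^3,\qquad\dist(x,Z)\le C_\beta\eps\quad\forall\,x\in\overline\Omega .
\end{equation}
Recall the inequality $|f(x)-f(x')|\le C|x-x'|\big(\mathcal M|\nabla f|(x)+\mathcal M|\nabla f|(x')\big)$, valid at Lebesgue points of a Sobolev function. If $\beta$ is small, it gives for $x,x'\in Z$
\[
|y(x)-y(x')|\ge\tfrac12|x-x'|,\qquad|\varphi(x)-\varphi(x')|\le C\eps^{-3/s}|x-x'| .
\]
So there is $\psi:\R^3\to\R^3$, with Lipschitz constant at most $C\eps^{-3/s}$, such that $\psi\circ y=R\varphi$ on $Z$. Almost everywhere on $Z$ we have
\begin{equation}\label{good}
\nabla\psi(y)\nabla y=R\nabla\varphi,\qquad h|\nabla u_h|\le\beta .
\end{equation}
Compare any $x\in\overline\Omega$ with a point of $Z$ at distance at most $C_\beta\eps$. Since $\varphi$ is $\alpha$-H\"older and $\|y-\id\|_\infty+|R-I|\le C\eps$, we obtain
\begin{equation}\label{unif}
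\sup_{\overline\Omega}|\psi\circ y-\varphi|\le C_\beta\eps^\alpha .
\end{equation}
In particular $\psi(x_i)=\varphi(x_i)+O(\eps^\alpha)$. By \eqref{bad} and \eqref{good}, $N(\psi)\le C+C_\beta\eps^{3-6/s}$. Thus \eqref{EL} applies to $\psi$.

\emph{Step 4: linearization.} By \eqref{W4}, \eqref{bad}, \eqref{uh} and H\"older's inequality,
\begin{gather*}
\frac1h\int_{\Omega\setminus Z}|T(\nabla y)||\nabla\psi(y)|\,dx\le C_\beta\,\eps^{-2}\eps^{-3/s}\eps^3=C_\beta\eps^\alpha,\\
\int_{\Omega\setminus Z}|\nabla u_h||\nabla\varphi|\,dx\le C\eps^{-1/2}|\Omega\setminus Z|^{\frac12-\frac1s}\le C_\beta\eps^\alpha .
\end{gather*}
On $Z$, frame indifference and \eqref{good} give $T(\nabla y)\cdot\nabla\psi(y)=D\W(I+h\nabla u_h)\cdot\nabla\varphi$, and
\[
|h^{-1}D\W(I+h\nabla u_h)-\CC\E(u_h)|\le\gamma(\beta)|\nabla u_h|,
\]
where $\gamma$ is the modulus of continuity of $D^2\W$ at $I$. Inserting these estimates and \eqref{unif} in \eqref{EL}, we find
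\begin{equation}\label{res}
\sup_{\|\varphi\|_{W^{1,s}}\le1}\Big|\int_\Omega\CC\E(u_h)\cdot\E(\varphi)\,dx-\LL(\varphi)-\sum_ir_i\cdot\varphi(x_i)\Big|\le\gamma(\beta)\|\nabla u_h\|_{L^q}+o(1)
\end{equation}
as $h\to0$, for each fixed small $\beta$.

Both $u_h$ and the skew part of $\nabla u_h$ have mean zero. On such fields Korn's inequality makes $\|\E(\cdot)\|_{L^q}$ equivalent to the $W^{1,q}$ norm. So \eqref{dual} and \eqref{res}, with one sufficiently small $\beta$, show that $u_h$ is bounded in $W^{1,q}$. Since $\beta$ is arbitrary, the left-hand side of \eqref{res} tends to zero. Applying \eqref{dual} to differences, we see that $u_h$ is a Cauchy sequence in $W^{1,q}$. Its limit $u$ solves \eqref{lin}.

Finally, $v_h=Ru_h+(m-\id)/h$, so
\begin{equation}\label{split}
v_h-\big(Ru_h+h^{-1}\sym(R-I)\,x\big)\in\RR .
\end{equation}
Since $(R-I)/\eps\to\bW$, identity \eqref{rot} gives $h^{-1}\sym(R-I)\to\frac12\bW^2$. This proves (ii).
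\end{proof}

\begin{remark}
The field $v_0$ satisfies the Euler equations of the integral in \eqref{F}, with $\bW$ frozen, for variations vanishing at the pins. If $\bW\ne0$ it does not solve \eqref{lin} for any choice of reactions. Otherwise $\int_\Omega\CC\bW^2\cdot\E(\varphi)=0$ for all smooth $\varphi$ vanishing at the pins; these are dense in $H^1$, and $\varphi=\bW^2x$ gives a contradiction. As in \eqref{F}, the correction is kinematic: by \eqref{uh}, the Green strains $(\nabla y^T\nabla y-I)/2h$ converge in $L^1$ to $\E(u)$.

If the load has zero resultant and nonzero moment, then $\G\ge0$ on translations, while $\min\G<0$ by Proposition \ref{kappa}(i). Hence $\bW\ne0$ for every material and every position of the pins.

If the load is not equilibrated, then some $r_i\ne0$. In that case $u\notin W^{1,3/2}$, because point values are not continuous in the norm of $W^{1,3}$. So the range of $q$ is optimal.
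\end{remark}

\begin{theorem}\label{iso}
Assume in addition that $\W$ is isotropic and that all the pins lie in $\Omega$. Then $\G$ has a unique minimizer $z=\bW x+c$, and Theorem \ref{main} holds without extracting a subsequence. The reactions
\[
r_i=-3\kappa_0|z(x_i)|\,z(x_i)
\]
form the unique solution of \eqref{law}. Moreover $\bW=0$ if and only if the load has zero moment about $\bar x=\frac1n\sum_ix_i$.
\end{theorem}

\begin{proof}
By Proposition \ref{kappa}(ii), $\G(z)=\kappa_0\sum_i|z(x_i)|^3-\LL(z)$. The map $z\mapsto(z(x_i))_i$ is injective on $\RR$, so $\G$ is strictly convex. This gives uniqueness, and Theorem \ref{main}(i) gives the formula for $r_i$.

By \eqref{bal}, $(r_i)$ is admissible in \eqref{law}. At this point the gradient of the strictly convex function $\sum_i|r_i|^{3/2}$ equals $-\frac32\sqrt{3\kappa_0}\,(z(x_i))_i$. Since $z\in\RR$, it is orthogonal to the difference of any two admissible systems. Hence $(r_i)$ is the unique minimizer.

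If $\bW=0$, the $r_i$ are all equal, so their moment about $\bar x$ vanishes, and so does that of the load. Conversely, if the load has zero moment about $\bar x$, then equal reactions are admissible in \eqref{law}, and they are optimal by convexity. So the $z(x_i)$ are all equal, and $\bW=0$.
\end{proof}

\begin{example}\label{square}
In Theorem \ref{iso} take the pins $e_1,e_2,-e_2,-e_1$, and a load statically equivalent to the force $-e_3$ applied at $\frac23e_1$. The field
\[
z(x)=-(18\kappa_0)^{-1/2}\big((1+x\cdot e_1)e_3-(x\cdot e_3)e_1\big)
\]
gives the reactions $(\frac23,\frac16,\frac16,0)\,e_3$. They balance the load, so $z$ is the minimizer of $\G$, and
\[
\tfrac12\bW^2=-\frac1{36\kappa_0}(e_1\otimes e_1+e_3\otimes e_3).
\]
Euler's rule would give $(\frac7{12},\frac14,\frac14,-\frac1{12})\,e_3$. Now average this load with one equivalent to $-e_3$ applied at $-\frac23e_1$. The new reactions are $(\frac14,\frac14,\frac14,\frac14)\,e_3$, whereas the average of the two sets of reactions is $(\frac13,\frac16,\frac16,\frac13)\,e_3$. Thus even the limit stress $\CC\E(u)$ is a nonlinear function of the load.
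\end{example}

\begin{theorem}\label{equil}
Assume \eqref{W1}--\eqref{W4} and let $\LL$ be any equilibrated load. Then $\inf_\A\F_h\to\min_{H^1}\mathcal E$. For every minimizing sequence, $v_h-\PP v_h$ converges to a minimizer of $\mathcal E$, weakly in $H^1$ and strongly in $W^{1,q}$ for $1\le q<2$.
\end{theorem}

\begin{proof}
By Proposition \ref{kappa}(i), $z=0$ is the only minimizer of $\G$, and $r_i=D\kappa_i(0)=0$. So the field $u$ of Theorem \ref{main} minimizes $\mathcal E$, by uniqueness in \eqref{lin}. We keep the notation of that proof and put $E=\I(y)\to0$. By \eqref{rot} and \eqref{small},
\[
|\LL(m-\id)|\le C|R-I|^2\le CE^{2/3}.
\]
Since $\F_h(v_h)\le\F_h(0)+o(1)$, we get $E\le Ch(E^{1/2}+E^{2/3})+h^2$, whence $E\le Ch^2$. Thus $u_h$ is bounded in $H^1$. The convergence of $v_h-\PP v_h$ now follows from \eqref{split}, Theorem \ref{main} and interpolation.

Next, $\F_h(v_h)=h^{-2}\int_\Omega\W(I+h\nabla u_h)\,dx-\LL(v_h-\PP v_h)$, and $\nabla u_h\to\nabla u$ in measure. Fatou's lemma gives $\liminf\F_h(v_h)\ge\mathcal E(u)$. Conversely, $\F_h(v)\to\mathcal E(v)$ for every smooth $v\in\A$, and these fields are dense in $H^1$.
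\end{proof}

\begin{remark}
The supports need not be exact points. The theorems remain true if $v(x_i)=0$ is replaced by $\int v\,d\mu_i^h=0$, where $\mu_i^h$ is a probability measure on $\overline\Omega\cap B_{\varrho_h}(x_i)$ and $\varrho_h=o(\sqrt h)$. Indeed, \eqref{small} follows by using the barycentres of the $\mu_i^h$. Then \eqref{osc} gives $y=x_i+o(\eps)$ on that ball, so $\chi_i\circ y=1$ there. In the proofs it only remains to replace $b_i$ by $\eps^{-1}\int(\id-\tilde y)\,d\mu_i^h$ and $\psi(x_i)$ by $\int\psi\circ y\,d\mu_i^h$. Our construction does not cover rigid clamps of positive radius.
\end{remark}

\end{document}
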